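# The Limits of Information-Directed Sampling in Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear bandits are a leading example in which information-directed sampling (IDS) beats optimism. On exploratory action sets its Bayesian regret is $\tilde O(n^{2/3})$, which matches the minimax rate. We determine the actual rates under spike-and-slab priors, in the worst case over exploratory action sets. For a slab with a bounded positive density, the optimal Bayesian regret is $\tilde\Theta(\sqrt n)$, with only logarithmic dependence on the dimension. IDS does not attain it. Its regret is $\tilde\Theta(n^{3/5})$ when it seeks information about the parameter, and can be of order $n^{2/3}$ when it seeks information about the optimal action. Changing the information ratio does not help: any policy with a regret exponent below $3/5$ at all horizons must sometimes play an action that is both more costly and less informative than another. We also give the exact exponents for slabs that vanish or blow up at zero, and show that a little forced exploration makes IDS optimal.

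## 1 Introduction

In a sparse linear bandit, the mean reward of an action is its inner product with an unknown vector in $\mathbb R^d$ that has at most $s$ nonzero entries. For arbitrary action sets, the minimax regret over $n$ rounds is of order $\sqrt{sdn}$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). This is vacuous in the *data-poor regime* $d\ge n$. If the action set supports a well-conditioned design, the rate in that regime becomes $n^{2/3}$, and achieving it requires actions that are known to be bad (Hao et al., 2020).

Hao, Lattimore and Deng (2021) showed that optimism misses this trade-off, while IDS attains both rates when optimal actions are sparse. Their guarantee is Bayesian, and they implement IDS with a spike-and-slab prior. The evidence for optimality, however, is a minimax lower bound whose signals are tuned to size $n^{-1/3}$. A spike-and-slab prior rarely produces such signals. This leaves two questions. What regret is achievable under these priors? Does balancing regret against information gain achieve it?

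**Contributions.** We answer both questions. The exponents below are for uniform, truncated Gaussian and similar slabs. Table 2 gives the general case.

- We prove an $n^{3/5}$ barrier for the principle behind IDS. It applies to every policy that avoids actions dominated in both expected regret and information gain, unless that policy has nearly linear regret at an intermediate time (Theorem 1).
- We prove that IDS with the parameter as its target has regret $\tilde O(n^{3/5})$ on every exploratory action set, so the barrier is tight (Theorem 3). With the optimal action as its target, the known $n^{2/3}$ bound cannot be improved (Theorem 5).
- We prove that the optimal rate is $\tilde\Theta(\sqrt n)$, and that IDS attains it once about $\sqrt t$ of its first $t$ rounds are forced to explore (Proposition 2 and Theorem 4).

## 2 Preliminary

The learner knows a compact action set $\mathcal A\subseteq[-1,1]^d$ and a prior $\rho$ on
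$$\Theta=\{\phi\in\mathbb R^d:\|\phi\|_0\le s,\ \|\phi\|_1\le1\}.$$
A parameter $\theta\sim\rho$ is drawn once. In round $t$ the learner plays $A_t\in\mathcal A$ and observes $Y_t=\langle A_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Let $x^*$ be an optimal action. Ties are broken by a fixed rule, which may use independent randomness. The Bayesian regret is
$$\mathfrak{BR}(n)=\mathbb E\sum_{t=1}^n\langle x^*-A_t,\theta\rangle .$$
Let $\nu$ be a distribution on $\mathcal A$ that maximizes the least eigenvalue of $\mathbb E_{A\sim\nu}[AA^\top]$, and let $C_{\min}$ be that eigenvalue. We call $\mathcal A$ *exploratory* if $C_{\min}$ is at least a positive constant independent of $d$ and $n$.

**Priors.** Let $\theta_{\min}=\min\{|\theta_j|:\theta_j\ne0\}$, with $\min\emptyset=\infty$. A prior is *$(B,\beta)$-regular* if $\mathbb P(\theta_{\min}\le\delta)\le B\delta^\beta$ for all $\delta>0$. Every prior is $(1,0)$-regular. Our upper bounds need only regularity. Our lower bounds hold for every prior of the following form (Mitchell and Beauchamp, 1988).

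**Definition 1 (Spike-and-slab prior).** Fix $s\ge3$ and $\beta,\omega>0$, and put $b=1/s$. Draw $k\in\{0,\dots,s\}$ with probabilities $w_k\ge\omega$, and then a uniformly random support of size $k$. Draw the nonzero entries independently from a symmetric density $f$ on $[-b,b]$ with
$$\omega|x|^{\beta-1}\le f(x)\le|x|^{\beta-1}/\omega .$$

Such a prior is $(2s/(\omega\beta),\beta)$-regular. An example is obtained by including each coordinate with probability $1/d$ and conditioning on at most $s$ inclusions. Uniform, truncated Gaussian and truncated Laplace slabs have $\beta=1$.

**Information gain.** Let $\mathcal F_t$ be the history of the first $t$ rounds. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on it, and $\pi_t$ for the conditional law of $A_{t+1}$. A *target* $\chi$ is a function of $(\theta,x^*)$. Define
$$\Delta_t(a)=\mathbb E_t\langle x^*-a,\theta\rangle,\qquad v_t^\chi(a)=\operatorname{Var}_t\big(\mathbb E_t[\langle a,\theta\rangle\mid\chi]\big).$$
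A *gain for $\chi$* is any sequence of $\mathcal F_t$-measurable functions $J_t$ with
$$\tfrac14v_t^\chi(a)\le J_t(a)\le v_t^\theta(a)\qquad\text{for all }a\in\mathcal A. \tag{1}$$
Let $Y_a$ denote the next reward if $a$ is played. If $\chi'$ determines $\chi$, then both the mutual information $I_t(\chi';Y_a)$ and the variance $v_t^{\chi'}(a)$ are gains for $\chi$ (Lemma 11). The parameter gains $I_t(\theta;Y_a)$ and $v^\theta_t(a)$ are gains for every target.

Extend these functions linearly to distributions on $\mathcal A$. Given a gain for $x^*$, IDS chooses
$$\pi_t\in\arg\min_\pi\ \Delta_t(\pi)^2/J_t(\pi),\qquad 0/0=0 .$$
We assume that a minimizer exists, as it does for the examples above. Thompson sampling (TS) plays $\pi_t^{\rm TS}$, the posterior law of $x^*$. The minimal ratio is finite, because $J_t\equiv0$ forces $\Delta_t(\pi_t^{\rm TS})=0$.

**Notation.** Assume $d,n\ge2$. Put $H=s\log(dn)$, $V_t=\sum_{k\le t}A_kA_k^\top$ and $\|z\|_{V_t}^2=z^\top V_tz$. Norms without a subscript are Euclidean, and $\phi_S$ is $\phi$ with its entries outside $S$ set to zero. In upper bounds, $\lesssim$ hides a factor depending only on $\beta$. In lower bounds, $c$ and $C$ are positive constants that depend only on $(s,\beta,\omega)$ and may change from line to line.

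## 3 Related work

**Table 1.** Dependence on $n$ in the data-poor regime, in the worst case over exploratory action sets and up to logarithms. Our rows are for spike-and-slab priors with $\beta=1$. A dagger means that optimal actions are assumed sparse.

| Source | Policy | Type | Rate |
|---|---|---|---|
| Hao et al. (2020); Jang et al. (2022) | explore-then-commit | minimax | $\Theta(n^{2/3})$ |
| Hao et al. (2021) | IDS, target $x^*$ † | Bayesian | $O(n^{2/3})$ |
| Schwartz et al. (2025) | optimistic IDS † | frequentist | $O(n^{2/3})$ |
| This paper | IDS, target $x^*$ † | Bayesian | $\Omega(n^{2/3})$ |
| This paper | IDS, target $\theta$ | Bayesian | $\Theta(n^{3/5})$ |
| This paper | IDS with forced exploration | Bayesian | $O(\sqrt n)$ |
| This paper | any policy | Bayesian | $\Omega(\sqrt n)$ |

**Sparse linear bandits.** Jang et al. (2022) sharpened the data-poor minimax rate to $(sn)^{2/3}$. Schwartz et al. (2025) obtained both minimax rates with one frequentist variant of IDS. The closest precedent for Theorem 4 is the $\sqrt n$ bound of Hao et al. (2020), which requires all nonzero entries to exceed a known threshold of order $n^{-1/4}$. We make no such assumption, and the entries below that threshold drive our lower bounds. Our hard action sets modify theirs.

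**Information-directed sampling.** IDS is due to Russo and Van Roy (2018). Kirschner et al. (2020) and Lattimore and György (2021) observed that minimizing the squared ratio also controls other ratios. Lemma 6 uses the first-order argument of the latter. Two earlier observations are related to our barrier. Russo and Van Roy (2022) point out that learning the exact optimal action can be wasteful. Foster et al. (2023) show that penalizing information and constraining it lead to different complexity measures. Kirschner et al. (2021) obtain asymptotic optimality on finite action sets with a specially designed gain, to which our barrier does not apply.

**Information-theoretic analysis.** We use the rank argument of Russo and Van Roy (2016). From Hao et al. (2021) we take the mixture of TS with $\nu$, and the use of the covering bound of Yang and Barron (1999). The idea that information orthogonal to the optimal action must be paid for in regret goes back to Rusmevichientong and Tsitsiklis (2010).

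**Bayes optimality.** Singhvi et al. (2026) show that IDS is Bayes optimal to first order in a high-dimensional Gaussian model with fresh isotropic actions. Sellke and Valiant (2026) show that TS is 2-competitive for the number of mistakes in multi-armed bandits. In the sparse model, we show that both policies lose a power of $n$.

## 4 Are regret and information gain enough to guide exploration?

We exhibit a problem in which the optimal rate requires actions that look worse on both counts.

**Illustrative example.** For $0<\kappa\le1/4$, let $\mathcal A_\kappa=\mathcal I\cup\mathcal U$, where

- $\mathcal I=\{-\kappa,\kappa\}^d$;
- $\mathcal U=\{(u+v)/2:\ u\in\{-1,0,1\}^d,\ \|v\|\le1,\ \|u\|_0\le s,\ \|v\|_0\le s\}$.

The set $\mathcal I$ gives $C_{\min}\ge\kappa^2$, and $\mathcal U$ contains the basis vectors $e_i$. Put $h(\phi)=(\|\phi\|_1+\|\phi\|)/2$. Then $\langle a,\phi\rangle\le h(\phi)$ for all $a\in\mathcal A_\kappa$ and $\phi\in\mathbb R^d$, and $h$ is the optimal reward on $\Theta$.

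If $\theta\neq0$, every optimal action lies in $\mathcal U$, has $v=\theta/\|\theta\|$, and has $u=\operatorname{sign}\theta$ on $\operatorname{supp}\theta$. If $\theta=0$ we set $x^*=0$. Thus $x^*$ is $s$-sparse. Its entries larger than $1/2$ in absolute value mark the support of $\theta$, so $x^*$ determines the signs and the direction of $\theta$.

**Information-regret structure.** The following heuristic explains the exponents. After $m$ plays of $\mathcal I$, the entries larger than $\delta\approx m^{-1/2}$ have been found. With probability about $\delta^\beta$, an entry of size about $\delta$ remains hidden. This costs $\delta^{1+\beta}$ per round. Minimizing $m+n\delta^{1+\beta}$ gives $n^{2/(3+\beta)}$.

However, one more play of $\mathcal I$ yields only $\delta^{2+\beta}$ units of information about the hidden entry. A learner with regret $R$ knows the direction of the large entries only up to variance $1/R$. Some cheaper action $e_i$ therefore yields $1/R$ units. So $\mathcal I$ looks worse on both counts once $\delta^{2+\beta}\ll1/R$. Stopping there and solving $R\approx n\delta^{1+\beta}$ gives $R\approx n^{(2+\beta)/(3+2\beta)}$.

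**Sub-optimality of information-directed policies.** Call $a$ *dominated* at time $t$ if some $a'$ has $\Delta_t(a')<\Delta_t(a)$ and $J_t(a')>J_t(a)$. A policy is *undominated* if $\pi_t(\{a\})=0$ whenever $a$ is dominated.

IDS is undominated, as are its variants with other powers of the regret. So are rules that minimize $\Delta_t-\lambda_tJ_t$ for any $\lambda_t\ge0$. So is the deterministic variance-based rule implemented by Hao et al. (2021), when run with the exact posterior.

**Theorem 1 (Barrier).** *There are $\kappa,c,C>0$, depending only on $(s,\beta,\omega)$, with the following property. Let $d\ge n\ge(C\log d)^{3/2+\beta}$. Take any spike-and-slab prior and any gain for $x^*$. Every undominated policy on $\mathcal A_\kappa$ satisfies at least one of*

(i) $\ \mathfrak{BR}(n)\ge c\,n^{\frac{2+\beta}{3+2\beta}}(\log d)^{-1-\beta/2}$;

(ii) $\ \mathfrak{BR}(t)\ge c\,t/\log^2d$ *for some $t$ with $n^{\frac2{3+2\beta}}\le t\le n$.*

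Taking $n=d$ shows that no undominated policy has $\mathfrak{BR}(t)\le t^\alpha\operatorname{polylog}(d)$ for all $t$ with $\alpha<\frac{2+\beta}{3+2\beta}$. Unrestricted policies face a smaller lower bound.

**Proposition 2.** *For any spike-and-slab prior and $d\ge n\ge C$, every policy on $\mathcal A_\kappa$ has $\mathfrak{BR}(n)\ge c\,n^{\max\{1/2,\,2/(3+\beta)\}}$. TS has $\mathfrak{BR}(n)\ge cn$.*

The proofs are in Appendices A.1–A.3.

## 5 Matching regret bounds

### 5.1 Main results

**Theorem 3 (IDS).** *Let $\rho$ be $(B,\beta)$-regular with $\beta\ge0$, and let $C_{\min}>0$. IDS with any gain for $(x^*,\operatorname{sign}\theta)$ satisfies, for every $n$,*
$$\mathfrak{BR}(n)\lesssim\sqrt{sHn}+\Big(B\,(H/C_{\min})^{1+\beta}\,(n\sqrt s)^{2+\beta}\Big)^{\frac1{3+2\beta}}.$$

This covers the parameter gains on every exploratory action set, with no assumption on the optimal actions. For $\beta=0$ it recovers the known rate $\tilde O((sn)^{2/3})$.

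**Remark.** On $\mathcal A_\kappa$ the optimal action determines the signs, so Theorem 3 applies to every gain for $x^*$. It rules out alternative (ii) of Theorem 1 when $n$ is large and $n\le d\le n^{O(1)}$. On this action set, the IDS policy analysed by Hao et al. (2021) therefore has regret $\tilde\Theta(n^{(2+\beta)/(3+2\beta)})$.

The next policy escapes the barrier by playing dominated actions. Fix $K>0$. In round $t$, if fewer than $Kt^{2/(3+\beta)}$ earlier rounds were forced, *force* the round by drawing $A_t\sim\nu$. Otherwise follow IDS. The policy does not need the horizon.

**Theorem 4 (Optimal rate).** *Under the assumptions of Theorem 3, this policy satisfies, for every $n$,*
$$\mathfrak{BR}(n)\lesssim\sqrt{sHn}+\left(K+B\sqrt s\Big(\frac H{KC_{\min}}\Big)^{\frac{1+\beta}2}\right)n^{\frac2{3+\beta}}.$$

For $\beta=K=1$ the bound is $\tilde O(\sqrt n)$, with polynomial dependence on $s$, $B$ and $1/C_{\min}$.

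Finally, the signs cannot be dropped from the target in Theorem 3.

**Theorem 5 (The optimal action as target).** *Take any spike-and-slab prior, $n\ge C$ and $d\ge n^3$. There is an action set with $C_{\min}\ge c$, and a random tie-breaking rule under which $x^*$ is $2s$-sparse, for which IDS with gain $I_t(x^*;Y_a)$ or $v_t^{x^*}(a)$ has $\mathfrak{BR}(n)\ge c\,n^{2/3}$.*

The proof is in Appendix A.5. The matching upper bound is that of Hao et al. (2021), whose argument applies to any positive $C_{\min}$.

**Table 2.** Exact exponents of $n$ for $d=n^3$ and fixed $(s,\beta,\omega)$. Each is the worst case over action sets with $C_{\min}\ge c$, for a small enough constant $c$. The dagger is as in Table 1.

| | TS | IDS, target $x^*$ † | IDS, target $\theta$ | Optimal |
|---|---|---|---|---|
| $\beta=1$ | $1$ | $2/3$ | $3/5$ | $1/2$ |
| any $\beta>0$ | $1$ | $2/3$ | $\frac{2+\beta}{3+2\beta}$ | $\max\{\frac12,\frac2{3+\beta}\}$ |

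The four exponents are distinct for every $\beta>0$.

### 5.2 Proof of Theorems 3 and 4

The proof has three steps. The lemmas are proved in Appendix A.4. Let $\chi=(x^*,\operatorname{sign}\theta)$ and $\mu=\mathbb E_t[\theta\mid\chi]$, so that $\operatorname{supp}\mu=\operatorname{supp}\theta$. Primes denote an independent copy under the posterior.

**Step 1: IDS inherits linear bounds on the regret.**

**Lemma 6.** *If some distribution $p$ satisfies $\Delta_t(p)\le\alpha+\Lambda J_t(p)$ with $\alpha,\Lambda\ge0$, then the IDS distribution satisfies $\Delta_t(\pi_t)\le2\alpha+2\Lambda J_t(\pi_t)$.*

By Lemma 12(a), $\sum_{t<n}\mathbb EJ_t(\pi_t)\lesssim H$. If $\Lambda$ is deterministic, it is therefore enough to control $\alpha$ in expectation. This is how the prior enters.

**Step 2: Separating the uncertainty about the support.** Define
$$M_t=\mathbb E_t\big[\|\mu-\mu'\|_1\,\mathbf 1\{\operatorname{supp}\theta\ne\operatorname{supp}\theta'\}\big].$$

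**Lemma 7.** *For every $\Lambda>0$, $\ \Delta_t(\pi_t^{\rm TS})\le s/\Lambda+\Lambda J_t(\pi_t^{\rm TS})+M_t$.*

**Step 3: Bounding $M_t$.**

**Lemma 8.** *(a) For every $\delta>0$,*
$$M_t\le\sqrt{2s}\left(\frac{8J_t(\nu)}{\delta C_{\min}}+4\delta\,\mathbb P_t(\theta_{\min}\le2\delta)\right).$$
*(b) Suppose $m\geq 1$ of the first $t\le n$ rounds, fixed in advance, draw their actions from $\nu$. Then*
$$\mathbb EM_t\lesssim B\sqrt s\,\big(H/(mC_{\min})\big)^{(1+\beta)/2}+n^{-3}.$$

Fix $\Lambda=\sqrt{sn/H}$. For Theorem 3, let $p=(1-\gamma)\pi_t^{\rm TS}+\gamma\nu$ with $0<\gamma\le1/2$. Then
$$\Delta_t(p)\le2\gamma+\Delta_t(\pi_t^{\rm TS}),\qquad J_t(\pi_t^{\rm TS})\le2J_t(p),\qquad J_t(\nu)\le J_t(p)/\gamma .$$
Apply Lemmas 7, 8(a) and 6, take expectations and sum over $t$. Since $\mathbb E\,\mathbb P_t(\theta_{\min}\le2\delta)\le B(2\delta)^\beta$,
$$\mathfrak{BR}(n)\lesssim\sqrt{sHn}+n\gamma+\frac{\sqrt s\,H}{\gamma\delta C_{\min}}+nB\sqrt s\,\delta^{1+\beta}.$$
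Choose $\delta^{3+2\beta}=H/(n\sqrt sB^2C_{\min})$ and $\gamma=B\sqrt s\,\delta^{1+\beta}$. Each of the last three terms then equals the second term of Theorem 3. If this $\gamma$ exceeds $1/2$, the claim follows from $\mathfrak{BR}(n)\le2n$.

For Theorem 4, the forced rounds cost at most $2(Kn^{2/(3+\beta)}+1)$. In any other round $t$, use Lemmas 6 and 7 with $p$ equal to TS, and Lemma 8(b) with $m\ge Kt^{2/(3+\beta)}$. The result follows from $\sum_{t\le n}t^{-(1+\beta)/(3+\beta)}\lesssim n^{2/(3+\beta)}$. ∎

## 6 Conclusion

Under the usual spike-and-slab priors, the data-poor regime admits $\sqrt n$ regret, and IDS misses this rate by a power of $n$. Information gain values a small refinement of the known coefficients above the search for a rare missing one.

Our lower bounds treat $s$ and $C_{\min}$ as constants and use uncertainty about the size of the support. Theorem 1 does not cover targets coarser than $x^*$, and it does not exclude horizon-tuned policies that accept alternative (ii). We have also assumed exact posteriors throughout. The sharp dependence on $s$ and the effect of approximate sampling are not addressed here.

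## A Proofs

### A.1 Two lemmas for the lower bounds

Let $\Theta_0$ be the set of vectors with exactly $s-1$ nonzero entries, all in $[b/3,2b/3]$. Then $p_0:=\rho(\Theta_0)\ge c$. Let
$$R_t(\phi)=\sum_{k\le t}\max_{a\in\mathcal A}\langle a-A_k,\phi\rangle$$
be the regret of the past actions under $\phi$.

**Lemma 9 (The direction stays uncertain).** *Take any action set, $|S|=s-1$ and $\Lambda\ge1$. Suppose some $x\in(0,\infty)^S$ satisfies $\sum_{k\le t}\|(A_k)_S-x\|^2\le\Lambda$. Then for every $\|y\|\le1$,*
$$\mathbb E_t\big[(\|\theta\|-\langle y,\theta\rangle)\mathbf 1\{\operatorname{supp}\theta=S\}\big]\ge\frac c\Lambda\,\mathbb P_t(\theta\in\Theta_0,\ \operatorname{supp}\theta=S).$$

*Proof.* Since $|S|\ge2$, there is a unit vector $z\in\mathbb R^S$ orthogonal to $x$. It has entries of both signs, and $\|z\|_{V_t}^2\le\Lambda$. Put $r=b/(12\sqrt\Lambda)$. Let $q$ be the density on $\mathbb R^S$ of the posterior restricted to $\{\operatorname{supp}\theta=S\}$.

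Fix $\phi\in\Theta_0$ with support $S$. The points $\phi\pm rz$ lie in $[b/4,3b/4]^S$, where the prior density varies by at most a constant factor. The log-likelihood is quadratic with Hessian $-V_t$. Hence
$$q(\phi+rz)\,q(\phi-rz)\ge c\,e^{-r^2\Lambda}q(\phi)^2,$$
and one of the two points, call it $\phi'$, has $q(\phi')\ge c\,q(\phi)$.

For any real $\lambda$, some entry of $z$ has the sign opposite to $\lambda$. So $\|z-\lambda\phi\|\ge\max\{|\lambda|b/3,\,1-|\lambda|\}\ge c$. Consequently the unit vectors along $\phi$ and $\phi'$ are at distance at least $cr$. The function $\psi(\phi)=\|\phi\|-\langle y,\phi\rangle$ satisfies
$$\psi(\phi)\ge\tfrac12\|\phi\|\,\big\|y-\phi/\|\phi\|\big\|^2, \tag{2}$$
so $\psi(\phi)+\psi(\phi')\ge cr^2$. It follows that
$$\sum_{\sigma\in\{-1,0,1\}}(\psi q)(\phi+\sigma rz)\ge cr^2q(\phi).$$
Integrate over $\phi$. The left side contributes at most $3\int\psi q$. ∎

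We apply this to $\mathcal A_\kappa$. Let $\phi\in\Theta_0$ have support $S$, and put $x=(\mathbf 1_S+\phi/\|\phi\|)/2$. Every action satisfies
$$\|a_S-x\|^2\le C\,\big(h(\phi)-\langle a,\phi\rangle\big).$$
For $a\in\mathcal U$, this follows from (2) with $y=v$ and from $\|\phi\|_1-\langle u,\phi\rangle\ge(b/6)\|u_S-\mathbf 1_S\|^2$. For $a\in\mathcal I$, the gap is at least $\|\phi\|_1/4+\|\phi\|/2\ge c$.

Define
$$g_t=\mathbb E_t\|\theta\|-\|\mathbb E_t\theta\|=\min_{\|y\|\le1}\mathbb E_t\big[\|\theta\|-\langle y,\theta\rangle\big].$$
The form of the gaps gives the first inequality below. Summing Lemma 9 over supports gives the second, for every $\Lambda\ge1$:
$$\min_a\Delta_t(a)\ge\frac{g_t}2,\qquad g_t\ge\frac c\Lambda\,\mathbb P_t\big(\theta\in\Theta_0,\ R_t(\theta)\le\Lambda\big). \tag{3}$$
These constants do not depend on $\kappa$. Let $N_t$ be the number of plays of $\mathcal I$ in the first $t$ rounds.

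**Lemma 10 (A small entry stays hidden).** *If $d\ge n$ and $8s\le m\le n/2$, every policy on $\mathcal A_\kappa$ satisfies*
$$\mathfrak{BR}(n)\ge c\,\mathbb P(\theta\in\Theta_0,\ N_n\le m)^2\;n\,m^{-(1+\beta)/2}.$$

*Proof.* Draw $\phi\sim\rho(\cdot\mid\Theta_0)$ and a uniform index $j\notin\operatorname{supp}\phi$. Draw $\xi$ from $f$ conditioned on $[b/(2\sqrt m),\,b/\sqrt m]$. This interval has $f$-mass at least $cm^{-\beta/2}$, and the support of $\phi'=\phi+\xi e_j$ is a uniform $s$-set. So the law of $\phi'$ is at most $Cm^{\beta/2}\rho$.

Let $T_j$ count the rounds with $A_t\in\mathcal U$ and $A_{tj}\ne0$, and let $E_j=\{N_n\le m,\ T_j\le m\}$. Since $\sum_jT_j\le2sn$, at most $2sn/m\le(d-s)/2$ indices have $T_j>m$. The average of $\mathbb P_\phi(E_j)$ over $(\phi,j)$ is therefore at least $\frac12\mathbb P(N_n\le m\mid\theta\in\Theta_0)$.

Put $z_t=\xi A_{tj}$. On $E_j$ we have $\sum_tz_t^2\le2$. Under $\mathbb P_\phi$,
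$$\frac{d\mathbb P_\phi}{d\mathbb P_{\phi'}}=\exp\Big(-\sum_tz_t\eta_t-\tfrac12\sum_tz_t^2\Big)\exp\Big(\sum_tz_t^2\Big),$$
and the first factor has mean one. Cauchy–Schwarz gives $\mathbb P_\phi(E_j)^2\le e^2\,\mathbb P_{\phi'}(E_j)$.

Under $\phi'$, an action in $\mathcal I$ has gap at least $\xi/4$. An action with $a_j=0$ has gap at least $h(\phi')-h(\phi)\ge\xi/2$. So $R_n(\phi')\ge n\xi/8$ on $E_j$. Average over $(\phi,j,\xi)$, and use Jensen's inequality and the bound on the law of $\phi'$. ∎

### A.2 Proof of Proposition 2

Let $R=1+\mathfrak{BR}(n)$. By (3) with $\Lambda=2R/p_0$ and Markov's inequality,
$$R\ge\sum_{k\le n}\mathbb E\Delta_n(A_k)\ge\tfrac n2\,\mathbb Eg_n\ge cn/R .$$
Hence $R\ge c\sqrt n$.

On $\Theta_0$ each play of $\mathcal I$ costs at least $c$. So $m=\lceil CR\rceil\ge 8s$ satisfies $\mathbb P(\theta\in\Theta_0,N_n\le m)\ge p_0/2$. If $m>n/2$, then $R\ge cn$. Otherwise Lemma 10 gives $R\ge cnR^{-(1+\beta)/2}$, that is, $R\ge cn^{2/(3+\beta)}$. For $n\ge C$ these bounds on $R$ give the first claim.

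TS never plays $\mathcal I$, so Lemma 10 with $m=8s$ gives the second. ∎

### A.3 Proof of Theorem 1

Lemma 12(b) provides $\mathcal F_t$-measurable sets $\mathcal C_t\subseteq\Theta$ and a number $1\le L\le C\log d$ such that
$$\|\phi-\phi'\|_{V_t}^2\le L\quad\text{for }\phi,\phi'\in\mathcal C_t,\qquad\mathbb P(\theta\in\mathcal C_t\text{ for all }t\le n)\ge1-n^{-3}.$$
Let $\kappa<b/8$ and $\varepsilon$ be small constants, chosen below. The constants in Steps 2–5 depend on neither. Put
$$m=\lceil n^{2/(3+2\beta)}\rceil,\qquad\delta=\frac2\kappa\sqrt{L/m},\qquad\Lambda_t=\varepsilon\min\{t/L,\ \delta^{-2-\beta}\}.$$
By the lower bound on $n$, we may assume that $n$ is large, $8s\le m\le n/2$, $\sqrt{L/m}\le\varepsilon$ and $\Lambda_m\ge1$.

Suppose that both (i) and (ii) fail, for a constant $c$ that is small enough in terms of $\kappa$ and $\varepsilon$. We show that, with constant probability, the policy abandons $\mathcal I$ after $m$ plays.

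**Step 1: A good event.** Let $G$ be the event that $\theta\in\mathcal C_t$ and $R_t(\theta)\le\Lambda_t$ for all $m\le t\le n$. The second requirement holds if $R_n(\theta)\le\varepsilon\delta^{-2-\beta}$ and if $R_t(\theta)\le\varepsilon t/(2L)$ at each of the $O(\log d)$ times $t=\min\{2^km,n\}$. Markov's inequality and the failure of (i) and (ii) therefore give $\mathbb P(G^c)\le p_0/100$.

Put $E=G\cap\{\theta\in\Theta_0\}$. By Lemma 13, with probability at least $p_0/2$ the event $E$ occurs and, for all $t\le n$,
$$\mathbb P_t(G)\ge\tfrac9{10},\qquad\mathbb P_t(E)\ge\tfrac{p_0}{10},\qquad\mathbb P_t(\theta\notin\mathcal C_t)\le n^{-2},\qquad\mathbb P_t(\theta_{\min}\le\delta)\le C\delta^\beta. \tag{4}$$
Indeed, each condition removes at most $p_0/10$ from $\mathbb P(E)\ge0.99p_0$.

Now fix $t<n$ and a history for which (4) holds and $N_t\ge m$. In particular $t\ge m$. We prove that every action in $\mathcal I$ is dominated. Let
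$$\mathcal G=\{\phi\in\mathcal C_t:R_t(\phi)\le\Lambda_t\},\qquad\mathcal D=\mathcal G\cap\Theta_0 .$$
These sets have posterior mass at least $9/10$ and $p_0/10$, respectively.

**Step 2: Basis vectors have smaller regret.** Let $\bar a$ be the average of the past actions, and take $\phi\in\mathcal G$ and $\phi'\in\mathcal D$. The gap of $\bar a$ is at most $\varepsilon$ under each, and $|\langle\bar a,\phi-\phi'\rangle|\le\sqrt{L/t}\le\varepsilon$. Using also $\langle\bar a,\phi+\phi'\rangle\le h(\phi+\phi')$, we get
$$|h(\phi)-h(\phi')|\le2\varepsilon,\qquad\|\phi\|+\|\phi'\|-\|\phi+\phi'\|\le4\varepsilon .$$
For $\varepsilon=0$ these conditions force $\phi=\phi'$. The pair occupies at most $2s$ coordinates. By compactness, a small enough $\varepsilon$, independent of $d$, forces $\|\phi-\phi'\|_\infty\le b/12$.

So all members of $\mathcal D$ have the same support $S$, and $\phi_i\ge b/4$ for $\phi\in\mathcal G$ and $i\in S$. Since $\theta_i\ge-b$ always,
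$$\mathbb E_t\theta_i\ge\tfrac9{10}\cdot\tfrac b4-\tfrac b{10}=\tfrac b8>\kappa\qquad(i\in S).$$
Actions in $\mathcal I$ have mean reward at most $\kappa$. Thus $\Delta_t(e_i)<\Delta_t(a)$ for all $i\in S$ and $a\in\mathcal I$.

**Step 3: The posterior variance is large.** Let $T=\operatorname{tr}\operatorname{Cov}_t(\theta)$. By (3),
$$T\ge(\mathbb E_t\|\theta\|)^2-\|\mathbb E_t\theta\|^2\ge g_t\,\mathbb E_t\|\theta\|\ge c/\Lambda_t .$$
Since $n^{-2}\le L/t$, the definition of $\Lambda_t$ gives
$$\delta^{2+\beta}+L/t+n^{-2}\le C\varepsilon T. \tag{5}$$

**Step 4: A constant share of it lies on $S$.** Let $T_S=\sum_{i\in S}\operatorname{Var}_t(\theta_i)$. Because $\mathcal D$ has mass at least $p_0/10$, some $\phi'\in\mathcal D$ has $\|\phi'-\mathbb E_t\theta_S\|^2\le10T_S/p_0$. Put
$$X=\|\theta_S-\phi'\|_1,\qquad Z=\|\theta_{S^c}\|_1 .$$
Then $\mathbb E_tX^2\le CT_S$. We claim that whenever $\theta\in\mathcal C_t$,
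$$Z\le3sX+\delta\,\mathbf 1\{\theta_{\min}\le\delta\}.$$
This is clear if $X\ge b/3$ or $Z\le2X$. Otherwise $S\subseteq\operatorname{supp}\theta$, so $\theta$ has exactly one nonzero entry outside $S$, of magnitude $Z$. Every $a\in\mathcal I$ then has $|\langle a,\theta-\phi'\rangle|\ge\kappa(Z-X)\ge\kappa Z/2$. As $N_t\ge m$, we get $m\kappa^2Z^2/4\le L$. Hence $\theta_{\min}\le Z\le\delta$, which proves the claim.

By (4),
$$T\le\mathbb E_t(X+Z)^2\le C\,(T_S+\delta^{2+\beta}+n^{-2}).$$
For small $\varepsilon$, (5) now yields $T_S\ge c_1T$ for a constant $c_1>0$.

**Step 5: A basis vector is more informative.** Let $\theta''$ be a conditionally independent copy of $\theta$ given $(\mathcal F_t,x^*)$. The two lie on the same ray. If both belong to $\mathcal C_t$, then
$$\|\theta\|_{V_t}\ge\|\phi'\|_{V_t}-\sqrt L\ge\sqrt t\,\langle\bar a,\phi'\rangle-\sqrt L\ge\sqrt t\,(h(\phi')-2\varepsilon)\ge c\sqrt t,$$
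and therefore
$$\|\theta-\theta''\|=\|\theta\|\,\frac{\|\theta-\theta''\|_{V_t}}{\|\theta\|_{V_t}}\le C\sqrt{L/t}.$$
By (4) and (5),
$$\mathbb E_t\operatorname{tr}\operatorname{Cov}_t(\theta\mid x^*)=\tfrac12\mathbb E_t\|\theta-\theta''\|^2\le C(L/t+n^{-2})\le C\varepsilon T.$$
For small $\varepsilon$, the law of total variance gives $\sum_{i\in S}v_t^{x^*}(e_i)\ge c_1T/2$. By (1), some $i\in S$ has $J_t(e_i)\ge c_1T/(8s)$.

On the other hand, the difference of two independent posterior samples is $2s$-sparse. So for $a\in\mathcal I$,
$$J_t(a)\le\tfrac12\mathbb E_t\langle a,\theta-\theta'\rangle^2\le2s\kappa^2T .$$
Choose $\kappa^2<c_1/(16s^2)$. Since $T>0$, the action $e_i$ dominates all of $\mathcal I$.

**Step 6: Conclusion.** On the event of Step 1, an undominated policy almost surely has $N_n\le m$. Lemma 10 gives
$$\mathfrak{BR}(n)\ge c'\,n\,m^{-(1+\beta)/2}\ge c''n^{(2+\beta)/(3+2\beta)}.$$
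This contradicts the failure of (i) once $c\le c''$. ∎

### A.4 Proofs of Lemmas 6–8

*Proof of Lemma 6.* We may assume $\Delta_t(\pi_t)>0$, and then $J_t(\pi_t)>0$. The derivative of the logarithm of the ratio at $\pi_t$, in the direction of $p$, is nonnegative. With $r=J_t(p)/J_t(\pi_t)$, this gives
$$(1+r)\Delta_t(\pi_t)\le2\Delta_t(p)\le2\alpha+2r\Lambda J_t(\pi_t).$$
Divide by $1+r$. ∎

*Proof of Lemma 7.* Since $\chi$ determines $x^*$, we have $\Delta_t(\pi_t^{\rm TS})=\mathbb E_t\langle x^*,\mu-\mu'\rangle$. Pairs with different supports contribute at most $M_t$.

Let $p_S=\mathbb P_t(\operatorname{supp}\theta=S)$, and write $\mathbb E_S$ for the posterior conditioned on this event. Let $\Sigma_S$ be the covariance of $\mu$ under $\mathbb E_S$. It has rank at most $s$. Put $v_S=\mathbb E_S[x^{*\top}\Sigma_Sx^*]$. By Cauchy–Schwarz, with $\Sigma_S^+$ the pseudoinverse,
$$\mathbb E_S\langle x^*,\mu-\mathbb E_S\mu\rangle\le\sqrt{v_S\;\mathbb E_S\|\mu-\mathbb E_S\mu\|^2_{\Sigma_S^+}}\le\sqrt{s\,v_S}.$$
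Also $\operatorname{Cov}_t(\mu)\succeq p_S\Sigma_S$ for each $S$, so $v_t^\chi(\pi_t^{\rm TS})\ge\sum_Sp_S^2v_S$. Pairs with equal supports therefore contribute at most
$$\sum_Sp_S^2\sqrt{s\,v_S}\le\sqrt{s\,v_t^\chi(\pi_t^{\rm TS})}\le2\sqrt{sJ_t(\pi_t^{\rm TS})}\le s/\Lambda+\Lambda J_t(\pi_t^{\rm TS}).\qquad∎$$

*Proof of Lemma 8.* (a) Let $D=\|\mu-\mu'\|$. Then $\|\mu-\mu'\|_1\le\sqrt{2s}\,D$ and $D\le D^2/\delta+\delta\mathbf 1\{D\le\delta\}$. Moreover,
$$\mathbb E_tD^2=2\operatorname{tr}\operatorname{Cov}_t(\mu)\le2v_t^\chi(\nu)/C_{\min}\le8J_t(\nu)/C_{\min}.$$
If the supports differ and $D\le\delta$, then $\mu_{\min}\le\delta$ or $\mu'_{\min}\le\delta$. Since $\chi$ fixes the signs, $|\mu_j|=\mathbb E_t[|\theta_j|\mid\chi]$. By Markov's inequality, $\mu_{\min}\le\delta$ implies $\mathbb P_t(\theta_{\min}\le2\delta\mid\chi)\ge1/2$. Hence $\mathbb P_t(\mu_{\min}\le\delta)\le2\,\mathbb P_t(\theta_{\min}\le2\delta)$, and (a) follows.

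(b) By Jensen's inequality, replacing $\mu-\mu'$ with $\theta-\theta'$ can only increase $M_t$. The pairs $(\theta,\mathcal F_t)$ and $(\theta',\mathcal F_t)$ have the same law. By Lemma 12(c), with probability at least $1-4n^{-3}$ we have $\|\theta-\theta'\|\le r$, for a deterministic $r\lesssim\sqrt{H/(mC_{\min})}$. If the supports also differ, one of the two vectors has a nonzero entry of size at most $r$. Thus $\mathbb EM_t\le\sqrt{2s}\,r\cdot2Br^\beta+8n^{-3}$. ∎

### A.5 Proof of Theorem 5

**Step 1: The instance.** Fix $Q\subset[d]$ with $|Q|=\lceil dn^{-1/3}\rceil$. Let $P=[d]\setminus Q$ and $\kappa=1/(4s)$. Padding vectors with zeros, let the action set consist of $\mathcal I_P=\{\pm\kappa\}^P$, $\mathcal I_Q=\{\pm\kappa\}^Q$, and all vectors $(u+v)/2$ with
$$u\in\{-1,0,1\}^Q,\quad\|u\|_0=s,\qquad v\in\mathbb R^P,\quad\|v\|\le1,\quad\|v\|_0\le s.$$
Then $C_{\min}\ge\kappa^2/2$, and the optimal reward is $(\|\theta_Q\|_1+\|\theta_P\|)/2$.

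Let $x^*=(u^*+v^*)/2$. Here $v^*=\theta_P/\|\theta_P\|$, or $v^*=0$ if $\theta_P=0$. The vector $u^*$ is uniform among the admissible $u$ that agree with $\operatorname{sign}\theta$ on $\operatorname{supp}\theta_Q$.

Condition on $u^*$ and $\theta_P$, and let $k=\|\theta_P\|_0$. For $1\le\ell\le s-k$, the prior odds of $\|\theta_Q\|_0=\ell$ against $\theta_Q=0$ are
$$\binom s\ell\,\frac{w_{k+\ell}\binom dk}{w_k\binom d{k+\ell}}\,\frac{\binom{|Q|}s}{\binom{|Q|-\ell}{s-\ell}}\le C\Big(\frac{|Q|}d\Big)^\ell .$$
Therefore
$$\mathbb P(\theta_Q\ne0\mid\theta_P,u^*)\le Cn^{-1/3}. \tag{6}$$

**Step 2: A good event.** Let $\Theta_1=\{\phi\in\Theta_0:\phi_Q=0\}$ and $p_1=\rho(\Theta_1)\ge c$. Put $\Lambda=\varepsilon n^{2/3}$ for a small constant $\varepsilon$, with $n$ large enough that $\Lambda\geq 1$. We may assume $\mathfrak{BR}(n)\le p_1\Lambda/4$, since otherwise we are done. Then $E=\{\theta\in\Theta_1,\ R_n(\theta)\le\Lambda\}$ has probability at least $3p_1/4$.

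Let $F$ be the event that, within $n$ rounds and before the first play of $\mathcal I_Q$, some action has a nonzero entry in $\operatorname{supp}u^*$. Until such an action or a member of $\mathcal I_Q$ is played, the run agrees with the run that has parameter $\theta_P$ and the same random inputs. The latter run is independent of $\operatorname{supp}u^*$, which is a uniform $s$-subset of $Q$. Hence $\mathbb P(F)\le s^2n/|Q|\le s^2n^{-5/3}$.

By Lemma 13, with probability at least $p_1/4$ the event $E$ occurs and
$$\mathbb P_t(E)\ge p_1/4,\qquad\mathbb P_t(F)\le n^{-3/2}\qquad\text{for all }t\le n. \tag{7}$$

**Step 3: On this event IDS never plays $\mathcal I_Q$.** Suppose (7) holds at time $t<n$ and $\mathcal I_Q$ has not yet been played. Call a coordinate of $Q$ *untouched* if all past actions vanish there. Fix $a\in\mathcal I_Q$.

If $\operatorname{supp}u^*$ is untouched, then given $(\theta_P,u^*)$ the likelihood does not depend on $\theta_Q$. So (6) also holds under the posterior. Given such an $x^*$, the reward $Y_a$ has law $(1-q)N(0,1)+qW$. Here $q\le Cn^{-1/3}$, and $W$ is a mixture of unit-variance Gaussians with means in $[-1,1]$. The relative entropy of this law from $N(0,1)$ is at most its $\chi^2$-divergence, which is at most $(e-1)q^2$. Its squared mean is at most $q^2$.

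For the other values of $x^*$, whose posterior probability is at most $\mathbb P_t(F)$, both quantities are at most $1$. The posterior averages of these two quantities bound the two gains from above. Also, flipping the sign of $\theta_Q$ preserves the prior and the likelihood when its support is untouched. Thus
$$J_t(a)\le Cn^{-2/3},\qquad\mathbb E_t\langle a,\theta\rangle\le n^{-3/2}.$$

Next let $g_t=\mathbb E_t\|\theta_P\|-\|\mathbb E_t\theta_P\|$. Every action has $\Delta_t\ge g_t/4$. For $\phi\in\Theta_1$ with support $S$, every action $a''$ has gap at least $c\,\|a''_S-\phi/(2\|\phi\|)\|^2$. This follows from (2), or for the two cubes from a gap of at least $\|\phi\|/4$. Lemma 9 and (7) therefore give $g_t\ge c/\Lambda$. By (7) we also have $\mathbb E_t\|\theta_P\|\ge c$.

Let $\mu=\mathbb E_t[\theta_P\mid x^*]$. Since $x^*$ fixes the direction of $\theta_P$, we have $\mathbb E_t\|\mu\|=\mathbb E_t\|\theta_P\|$, and so
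$$\operatorname{tr}\operatorname{Cov}_t(\mu)\ge g_t\,\mathbb E_t\|\theta_P\|\ge c/\Lambda .$$
The average of $v_t^{x^*}$ over $\mathcal I_P$ is $\kappa^2\operatorname{tr}\operatorname{Cov}_t(\mu)$. After a change of sign if needed, some $a'\in\mathcal I_P$ has $J_t(a')\ge c/\Lambda$ and $\mathbb E_t\langle a',\theta\rangle\ge0$.

If $\pi_t(\{a\})>0$, moving mass from $a$ to $a'$ cannot lower the ratio. Differentiating, and using $J_t\le1$, gives
$$J_t(a')-J_t(a)\le\frac{2J_t(\pi_t)}{\Delta_t(\pi_t)}\big(\Delta_t(a')-\Delta_t(a)\big)\le C\Lambda n^{-3/2}\le Cn^{-5/6}.$$
The left side is at least $(c/\varepsilon-C)n^{-2/3}$, which is a contradiction for small $\varepsilon$.

**Step 4: The cost of ignoring $Q$.** Draw $\phi\sim\rho(\cdot\mid\Theta_1)$, a uniform $j\in Q$, and $\xi$ from $f$ conditioned on $[b/2,b]$. The law of $\phi'=\phi+\xi e_j$ is at most $Cn^{1/3}\rho$.

By Step 3, the run under $\phi$ leaves $j$ untouched for all $n$ rounds with probability at least $p_1/4-sn/|Q|\ge c$. On that event the run under $\phi'$ is identical and has regret at least $n\xi/2$. Hence $\mathfrak{BR}(n)\ge cn^{2/3}$. ∎

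## B Supporting lemmas

These facts are standard, and we include short proofs.

**Lemma 11.** *For every target $\chi$, $\ \frac14v_t^\chi(a)\le I_t(\chi;Y_a)\le\frac12v_t^\theta(a)$.*

*Proof.* The centred reward is sub-Gaussian with variance proxy $2$. The Donsker–Varadhan inequality then gives the lower bound. For the upper bound, $I_t(\chi;Y_a)\le I_t(\theta;Y_a)\le\frac12\log(1+v_t^\theta(a))$. ∎

**Lemma 12** (cf. Yang and Barron, 1999; Russo and Van Roy, 2013). *For every prior on $\Theta$ and every policy:*

(a) $\sum_{t<n}\mathbb E\,v_t^\theta(\pi_t)\lesssim H$.

(b) *There are $\mathcal F_t$-measurable $\hat\theta_t$ such that, with probability at least $1-n^{-3}$, $\|\hat\theta_t-\theta\|_{V_t}^2\lesssim H$ for all $t\le n$.*

(c) *From $m\le n$ rounds with actions drawn independently from $\nu$, one can form $\hat\theta$ with $\|\hat\theta-\theta\|^2\lesssim H/(mC_{\min})$, with probability at least $1-2n^{-3}$.*

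*Proof.* Let $\mathcal N$ consist of the points of $\Theta$ whose entries are multiples of $1/(sn)$. It is a $1/n$-net in $\ell_1$, and $\ell:=\log(2|\mathcal N|n^3)\lesssim H$.

(a) Compare the law of the history given $\theta$ with the uniform mixture over $\mathcal N$. This gives $I(\theta;\mathcal F_n)\le\log|\mathcal N|+1/(2n)$. Now use the chain rule and Lemma 11.

(b) Condition on $\theta$. For $\phi\in\mathcal N$ put $z_k=\langle A_k,\phi-\theta\rangle$. Apply Ville's inequality to $\exp(\pm\sum_kz_k\eta_k/4-\sum_kz_k^2/32)$. With probability at least $1-n^{-3}$, for all $\phi$ and $t$,
$$\Big|\sum_{k\le t}z_k\eta_k\Big|\le\tfrac18\sum_{k\le t}z_k^2+4\ell .$$
The squared loss of $\phi$ minus that of $\theta$ then lies between $\frac34\sum z_k^2-8\ell$ and $\frac54\sum z_k^2+8\ell$. Let $\hat\theta_t$ minimize the squared loss over $\mathcal N$, and compare it with the net point nearest to $\theta$.

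(c) The variables $z_k^2\in[0,4]$ are now i.i.d. given $\theta$, and $\mathbb Ee^{-z_k^2/4}\le e^{-\mathbb Ez_k^2/8}$. With probability at least $1-n^{-3}$, every $\phi\in\mathcal N$ therefore has $\sum_kz_k^2\ge\frac12mC_{\min}\|\phi-\theta\|^2-4\ell$. Combine this with (b) applied to these $m$ rounds. ∎

**Lemma 13.** *For every event $E$ and $x>0$,*
$$\mathbb P\Big(\max_{t\le n}\mathbb P_t(E)\ge x\Big)\le\frac{\mathbb P(E)}x,\qquad\mathbb P\Big(E\cap\Big\{\min_{t\le n}\mathbb P_t(E)<x\Big\}\Big)\le x.$$

*Proof.* The first is Doob's inequality. For the second, let $\tau$ be the first time that $\mathbb P_t(E)<x$. Then $\mathbb P(E\cap\{\tau\le n\})=\mathbb E[\mathbf 1\{\tau\le n\}\,\mathbb P_\tau(E)]\le x$. ∎
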